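# Optimal Anytime Guarantees for Maximizing Monotone Approximately Submodular Functions by Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolutionary algorithms (EAs) can be run for as long as one likes, but their guarantees for size-constrained submodular maximization stop at the ratio of the greedy algorithm. We determine how much further running time is worth. Consider selecting $k\le n/2$ of $n$ elements to maximize a monotone function with submodularity ratio $\gamma$. We prove that the best ratio attainable with $T\ge n^{12}$ evaluations is $1-e^{-\gamma(1+E)}$, where

$$E=\Theta\Big(\frac kn+\frac{\ln T}{k\ln(2+n\ln T/k^2)}\Big),$$

as long as the second term is below a constant. We also obtain the leading constant when $\ln T$ is much smaller or much larger than $k^2/n$. One parameter-free EA attains all these bounds. In particular, exceeding $1-1/e$ by $\epsilon$ for every $k$ takes $\exp(\Theta(\epsilon^2n))$ evaluations, whereas the multi-objective EA GSEMO-C needs $n^{\Omega(\epsilon^2n)}$. For an arbitrary matroid constraint, we show that $\exp(O(\epsilon^2n\ln(1/\epsilon)))$ time suffices, up to a polynomial factor.

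## 1 Introduction

Evolutionary algorithms (EAs) search by repeatedly varying solutions and selecting among the results. They need little more than a way to evaluate the objective. A theory of EAs should therefore cover whole classes of objectives, and submodular maximization has become a main testing ground for such a theory.

Friedrich and Neumann [1] proved that the multi-objective EA GSEMO reaches the ratio $1-1/e$ for monotone submodular functions under a size constraint. Qian, Yu, Tang, Yao and Zhou [2] treated approximately submodular functions. Among other results, they showed that a variant called GSEMO-C reaches $1-e^{-\gamma}$ for submodularity ratio $\gamma$. Both ratios equal those of the greedy algorithm [3, 4], and polynomially many evaluations cannot improve either by a constant in general [5, 6].

Qian et al. also point to an advantage over the greedy algorithm: an EA keeps running, and eventually finds an optimum. They give no rate for this improvement. This paper asks how fast *any* algorithm can improve after reaching the greedy ratio, and whether an EA can improve at that speed.

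Two parts of the answer are known for submodular functions. Nemhauser and Wolsey [5] proved that partial enumeration followed by greedy selection is optimal when the budget $k$ is fixed and $n\to\infty$. For $k=cn$, measured continuous greedy attains $1-(1-c)^{1/c}$ in polynomial time [7, 8]. Filmus, Schwartz and Smal [8] give a matching hardness result when $1/c$ is an integer, following Vondrák [9], and leave a gap for the other densities. Between these ranges, Jiang et al. [10] prove that $1-1/e+\epsilon$ requires $\exp(\Omega(\epsilon^2k))$ queries when $k\le\epsilon n$, even for quantum algorithms.

We determine the trade-off jointly in $n$, $k$, $\gamma$ and the number $T$ of evaluations. Write a ratio as $1-e^{-\gamma(1+E)}$ and call $E$ its *excess*. The main results are as follows.

- The optimal excess is given, up to absolute constants, by the formula in the abstract (**Theorem 1**). For $\ln T\ll k^2/n$, the optimal ratio is asymptotically $1-(1-k/n)^{\gamma n/k}$. For $\ln T\gg k^2/n$ and superpolynomial $T$, it is asymptotically $1-((1-\theta)/e)^\gamma$, where $\theta$ is the second term of the formula. In both cases the excess is determined up to a factor $1+o(1)$.
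- A simple EA with restarts and proportional selection, the RPS-EA, attains these bounds without knowing $T$ or $\gamma$ (**Theorem 2**). The matching hardness result (**Theorem 3**) also closes the gap in [8] for every $c\le1/2$.
- Excess $\epsilon$ for all budgets costs $\exp(\Theta(\epsilon^2n))$ evaluations (**Corollary 1**). The GSEMO-C needs $n^{\Omega(\epsilon^2n)}$ (**Theorem 4**), which can be superpolynomial where the RPS-EA is polynomial.
- Under any matroid constraint, $1-1/e+\epsilon$ is attainable for monotone submodular functions in time $n^{O(1)}\exp(O(\epsilon^2n\ln(1/\epsilon)))$ (**Theorem 5**). The exponent is optimal up to the logarithm.

For $\gamma=1$, combining measured continuous greedy with randomly sampled partial enumeration gives an excess of order $k/n+\ln T/(k\ln(n/k))$. Theorem 1 shows that this combination can lose a factor of order $\ln n$ in the exponent $\ln T$. The RPS-EA avoids the loss because it never has to identify optimal elements. It only needs them to occur unusually often among many choices of almost equal gain. For $\gamma<1$, even the term $k/n$ appears to be new.

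Section 2 defines the problems and Section 3 the algorithms. Sections 4 and 5 analyze size and matroid constraints, respectively. Section 6 concludes.

## 2 Problem Classes

Let $V$ be a set of $n$ elements. All functions $f:2^V\to\mathbb R$ are monotone with $f(\emptyset)=0$, and are accessed through a value oracle. We write $f(v\mid X)=f(X\cup\{v\})-f(X)$ and denote the optimal feasible value by $\mathrm{OPT}$.

**Definition 1 (Submodularity Ratio [4]).** For $\gamma\in(0,1]$, the class $\mathcal F_\gamma$ consists of the functions such that, for all disjoint $X,S\subseteq V$,
$$\sum_{v\in S}f(v\mid X)\ge\gamma\,\big(f(X\cup S)-f(X)\big).$$

The class $\mathcal F_1$ is that of monotone submodular functions. Under a size constraint, we maximize $f(X)$ subject to $|X|\le k$. We assume $1\le k\le n/2$ and put $q=k/n$.

**Definition 2 (Optimal Excess).** Let $E^*=E^*(n,k,\gamma,T)$ be the supremum of all $E$ with the following property. Some randomized algorithm makes at most $T$ evaluations and, for every $f\in\mathcal F_\gamma$, returns with probability at least $1/2$ a feasible $X$ with
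$$f(X)\ge\big(1-e^{-\gamma(1+E)}\big)\,\mathrm{OPT}.$$
The algorithm may evaluate infeasible sets and use unlimited computation.

An excess $E\le1$ raises the greedy ratio by $\Theta(\gamma E)$. We use the increasing function
$$\varphi(\kappa)=\frac{-\ln(1-\kappa)}{\kappa}-1 .$$
On $(0,1/2]$, it satisfies $\kappa/2\le\varphi(\kappa)\le\kappa$ and $\varphi'(\kappa)\le2$.

Our EA needs less than Definition 1. It suffices that there are a set $O$ with $|O|=k$ and a benchmark $B>0$ such that
$$\sum_{v\in O\setminus X}f(v\mid X)\ge\gamma\,(B-f(X))\qquad\text{whenever }|X|<k. \tag{1}$$
For $f\in\mathcal F_\gamma$, this holds with $O$ optimal and $B=\mathrm{OPT}$. It also holds with the local ratio $\gamma_{\min}$ of [2]. If diminishing returns hold up to an additive error $\epsilon$ [11], then Eq. (1) holds with $\gamma=1$ and $B=\mathrm{OPT}-k\epsilon$.

## 3 Evolutionary Algorithms

The RPS-EA runs in independent epochs. In each generation, the parent produces all offspring that have one more element. One offspring survives, with probability proportional to a power of its gain in fitness.

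**Algorithm 1 (RPS-EA).** Repeat the following epoch, and keep the best solution found.

1. Choose one of the following three types of temperature schedule $\beta_0,\dots,\beta_{k-1}$ uniformly at random.
   - (A) $\beta_j=\frac{n-j}{n-j-1}\sum_{i=j+1}^{k-1}\frac1{n-i}$.
   - (B) Draw $\tau\in\{1,\dots,k\}$ uniformly. Set $\beta_j=\infty$ for $j<\tau$ and $\beta_j=0$ afterwards.
   - (C) Draw $h,\tau\in\{1,\dots,k\}$ uniformly and independently. Set $\beta_j=h/k$ for $j<\tau$ and $\beta_j=0$ afterwards.
2. Set $X_0=\emptyset$.
3. For $j=0,\dots,k-1$, choose $I_j\in V\setminus X_j$ with probability proportional to $f(I_j\mid X_j)^{1/\beta_j}$, and set $X_{j+1}=X_j\cup\{I_j\}$.

Temperature $0$ means choosing a largest gain. If the temperature is $\infty$, or all gains vanish, the choice is uniform. An epoch uses at most $n^2$ evaluations.

The ingredients are familiar. Restarted randomized greedy construction underlies GRASP [12], and sampling in proportion to a power of a heuristic value appears in [13, 14]. Schedule (B) is a randomized form of the partial enumeration of [5]. Schedules (A) and (C), and their analysis, are the new parts.

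The GSEMO-C [2] keeps a population of mutually non-dominated solutions for the objectives $f(X)$ and $-|X|$, starting from one random solution. In each iteration, it picks a parent uniformly and flips each bit with probability $1/n$. The offspring and its complement are then offered to the population. Each is accepted unless it is strictly dominated, and on acceptance it removes the solutions that it weakly dominates.

## 4 Analysis on Size-Constrained Maximization

For a number $T$ of evaluations, define
$$L=\ln T,\qquad z=\frac{nL}{k^2},\qquad \theta=\frac{L}{k\ln(2+z)}=\frac{qz}{\ln(2+z)} .$$

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $n$, all $1\le k\le n/2$, all $\gamma\in(0,1]$ and all $T\ge n^{12}$,*
$$E^*\ge c_1\min\{1,q+\theta\},\qquad\text{and}\qquad E^*\le c_2\,(q+\theta)\ \text{ if }\theta\le c_1 .$$
*Moreover, the following hold as $n\to\infty$.*

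*(a) If $z\to0$, then $E^*=(1+o(1))\,\varphi(q)$.*

*(b) If $z\to\infty$, $L/\ln n\to\infty$ and $\limsup\theta<1$, then $E^*=(1+o(1))\ln\frac1{1-\theta}$.*

*All the lower bounds on $E^*$ are attained by the RPS-EA.*

We first analyze the RPS-EA, then bound what any algorithm can do, and finally combine the two. No attempt is made to optimize $c_1$ and $c_2$.

### 4.1 Guarantees of the RPS-EA

For an integer $1\le h<k$, let $S_h=\sum_{j=0}^{h-1}\frac1{k-j}$.

**Theorem 2.** *Let $n\ge21$ and let $f$ satisfy Eq. (1). The expected number of evaluations until the RPS-EA finds a feasible $X$ with $f(X)\ge(1-e^{-\gamma(1+E)})B$ is at most*

*(i) $3n^4$, for $E=\varphi(q)-5/n$;*

*(ii) $3n^5\exp\big(h(\Lambda+2\sqrt\Lambda)\big)$, for $E=(1-5/\sqrt\Lambda)\,S_h$, whenever $1\le h<k$ and $\Lambda:=\ln(hn/k^2)\ge200$.*

The proof relies on two lemmas about a single epoch. In generation $j$, write $\Delta_v=f(v\mid X_j)$. If $f(X_j)\ge B$, we instead put $\Delta_v=1$ for all $v$, and let the epoch continue with these gains. This changes only epochs that already reach $B$, so it does not affect the success probabilities.

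Let
$$U_j=O\setminus X_j,\qquad u_j=|U_j|\ge1,\qquad m_j=k-u_j .$$
Let $\mu_j$ be the average of $\Delta_v$ over $U_j$, which is positive by Eq. (1). The relative gain of generation $j$ is $\rho_j=\Delta_{I_j}/\mu_j$. At temperature $0$, we have $\rho_j\ge1$. A generation with $I_j\in O$ is called a *hit*.

**Lemma 1.** *Let $H=\sum_{j=0}^{k-1}\rho_j/u_j$. Then $f(X_k)\ge(1-e^{-\gamma H})B$.*

*Proof.* If $f(X_j)<B$, Eq. (1) shows that generation $j$ gains
$$\rho_j\mu_j\ge\gamma\,\frac{\rho_j}{u_j}\,(B-f(X_j)).$$
Hence the positive part of $B-f(X_j)$ is multiplied by at most $e^{-\gamma\rho_j/u_j}$ in every generation. $\square$

Thus a hit makes all later generations more productive, because it decreases $u_j$. Lemma 2 shows that if hits are unlikely, then the relative gain is large.

Let $\pi$ be the selection distribution in generation $j$, and let $w_j=\pi(U_j)$. Fix a parameter $\omega\in(0,1)$ and put $\bar w_j=\max\{w_j,\omega\}$. For $0\le\beta_j\le1$, define
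$$Y_j=\beta_j\ln\frac{u_j\,\pi(I_j)}{\bar w_j}\ \le\ \beta_j\ln\frac k\omega .$$

**Lemma 2.** *Let $0\le\beta_j\le1$. Then $\ln\rho_j\ge Y_j$. If $I_j$ is drawn from $\pi$, then*
$$\mathbb E\,Y_j\ge\beta_j\ln\frac{u_j}{(n-j)\bar w_j}.$$
*If $w_j\ge\omega$ and $I_j$ is drawn from $\pi(\cdot\mid U_j)$, then $\mathbb E\,Y_j\ge0$.*

*Proof.* The case $\beta_j=0$ is immediate. Otherwise, let $p=1/\beta_j\ge1$. By convexity, $\mu_j^p\le\frac1{u_j}\sum_{v\in U_j}\Delta_v^p$. Hence $\rho_j^p\ge u_j\pi(I_j)/w_j$, which gives the first claim. The other two follow because the entropy of $\pi$ is at most $\ln(n-j)$, and that of $\pi(\cdot\mid U_j)$ is at most $\ln u_j$. $\square$

We also use the reverse Markov inequality:
$$W\le M\ \text{ and }\ \mathbb EW\ge a\ge d>0\quad\Longrightarrow\quad \Pr[W\ge a-d]\ge d/M. \tag{2}$$

**Proof of Theorem 2(i).** Consider schedule (A). It satisfies $0\le\beta_j\le(1+2/n)\ln2\le1$. Take $\omega=q/n$ and define
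$$b_j=\frac1{q(n-j)}\le\frac2k,\qquad D_j=m_j-qj,\qquad y_j=b_ju_j=1-b_jD_j .$$
Since $t\ge1+\ln t$, Lemma 2 gives
$$\frac{\rho_j}{u_j}=b_j\,\frac{\rho_j}{y_j}\ \ge\ Z_j:=b_j\,(1+Y_j-\ln y_j).$$

We balance the loss in relative gain against the future value of a hit. Let
$$a_j=\frac1{q^2(n-j)}\sum_{i=j}^{k-1}\frac1{n-i},\qquad\text{so that } a_k=0 .$$
Direct substitution gives
$$a_{j+1}=\beta_jb_j/q,\qquad a_j=a_{j+1}+(1-\beta_j)b_j^2. \tag{3}$$

Condition on the epoch before generation $j$. By Lemma 2 and $u_j/(n-j)=qy_j$,
$$\begin{aligned}\mathbb EZ_j&\ge b_j\Big(1-(1-\beta_j)\ln y_j-\beta_j\ln\frac{\bar w_j}q\Big)\\&\ge b_j+(1-\beta_j)b_j^2D_j+a_{j+1}(q-\bar w_j),\end{aligned}$$
where the second line uses $\ln t\le t-1$ and Eq. (3). Also $\mathbb ED_{j+1}=D_j+w_j-q$. Using Eq. (3) again,
$$\mathbb E\,[Z_j+a_{j+1}D_{j+1}-a_jD_j]\ \ge\ b_j-a_{j+1}(\bar w_j-w_j)\ \ge\ b_j-b_j/n .$$

We sum over $j$ and use $D_0=a_k=0$. Comparison with an integral gives $\sum_jb_j\ge1+\varphi(q)-2/n$, and also $\sum_jb_j\le2$. Therefore
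$$\mathbb E\sum_jZ_j\ge1+\varphi(q)-4/n .$$

On the other hand, $Y_j\le2\ln n$ and $-\ln y_j\le\ln k$, so $\sum_jZ_j\le2(1+3\ln n)\le n$. By Eq. (2), the event $H\ge1+\varphi(q)-5/n$ has probability at least $n^{-2}$. Schedule (A) is chosen with probability $1/3$, and an epoch costs at most $n^2$ evaluations. Lemma 1 completes the proof. $\square$

For part (ii), the aim is to collect $h$ hits early and then turn greedy. When $h/k$ is small, demanding $h$ consecutive hits is too expensive. We spread them over a longer phase, in which the other generations lose almost nothing.

**Proof of Theorem 2(ii).** Put $x=h/k$ and $\delta=\Lambda^{-1/2}$, so that $q=xe^{-\Lambda}$ and $\Lambda\le\ln n$. By Lemma 1, it suffices to show that an epoch has $H\ge1+(1-5\delta)S_h$ with probability at least $\frac1{3n^3}e^{-h(\Lambda+2\sqrt\Lambda)}$.

*Case 1: $x\Lambda^2>1$.* With probability $1/(3k)$, schedule (B) is chosen with $\tau=h$. The first $h$ generations are then all hits with probability
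$$\binom kh\Big/\binom nh\ \ge\ (q/e)^h\ \ge\ e^{-h(\Lambda+1+2\ln\Lambda)}\ \ge\ e^{-h(\Lambda+2\sqrt\Lambda)} .$$
Conditioned on this event, $I_j$ is uniform on $U_j$ for $j<h$. Thus $\sum_{j<h}\rho_j/u_j$ has mean $S_h$, and it is at most $h$. By Eq. (2), it is at least $S_h-1/n$ with probability at least $n^{-2}$.

Each of the remaining $k-h$ generations contributes at least $1/(k-h)$ to $H$. Since $1/n\le qS_h\le\delta S_h$, the claim follows.

*Case 2: $x\Lambda^2\le1$.* Let
$$\eta=x\Lambda^2,\qquad\omega=\tfrac12qe^{-\sqrt\Lambda},\qquad\ell=\lceil\delta k\rceil .$$
Since $k\ge1/x\ge\Lambda^2$, we have $\ell\le2\delta k$. Run the epoch at temperature $x$, and stop at the first time $\tau$ at which $m_\tau=h$ or $\tau=\ell$. Let $\mathbb P$ be the law of this stopped path. Before $\tau$, we have $u_j\ge k/2$.

For the analysis, define a second law $\mathbb Q$. If $w_j<\omega$, it draws $I_j$ from $\pi$. Otherwise it draws $I_j$ from $(1-\eta)\pi+\eta\,\pi(\cdot\mid U_j)$. Let $J_j$ be the indicator of a hit. We claim that, conditioned on any history with $j<\tau$,
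$$\mathbb E_{\mathbb Q}[Y_j+\delta J_j]\ge x/\delta. \tag{4}$$

If $w_j<\omega$, Lemma 2 gives $\mathbb E_{\mathbb Q}Y_j\ge x\ln\frac{k}{2n\omega}=x/\delta$, as claimed.

Otherwise, the hit probability $s$ under $\mathbb Q$ satisfies $s\ge\max\{\eta,w_j\}$. Lemma 2 gives
$$\mathbb E_{\mathbb Q}Y_j\ \ge\ (1-\eta)\,x\ln\frac{q}{2w_j}\ \ge\ -x\ln\frac{2s}q\ \ge\ -x\,\frac s\eta\ln\frac{2\eta}q\ \ge\ -\frac{2s}\Lambda .$$
The third inequality uses $A+\ln t\le tA$ for $A,t\ge1$. The last uses $\ln(2\eta/q)=\Lambda+\ln(2\Lambda^2)\le2\Lambda$. Hence the left side of Eq. (4) is at least $s(\delta-2/\Lambda)\ge\eta\delta/2\ge x/\delta$.

Define
$$W=\sum_{j<\tau}Y_j+(1-2\delta)\,m_\tau .$$
Summing Eq. (4) up to the bounded stopping time gives
$$\mathbb E_{\mathbb Q}W\ \ge\ \mathbb E_{\mathbb Q}\big[(1-3\delta)m_\tau+(x/\delta)\tau\big]\ \ge\ (1-3\delta)h .$$
The last step holds because either $m_\tau=h$, or $\tau=\ell$ and $(x/\delta)\ell\ge h$. Moreover, $W\le h\,(1+\ln(2n)+\sqrt\Lambda)\le\delta hn$. By Eq. (2),
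$$\mathbb Q\,[W\ge(1-4\delta)h]\ge1/n .$$

We now return to $\mathbb P$. A generation that is not a hit is at least as likely under $\mathbb P$ as under $\mathbb Q$. For a hit, the ratio of the two probabilities is at least
$$\frac{\omega}{\eta+\omega}\ \ge\ \frac\omega{2\eta}\ =\ \frac{e^{-\Lambda-\sqrt\Lambda}}{4\Lambda^2}\ \ge\ e^{-\Lambda-2\sqrt\Lambda}.$$
A stopped path has at most $h$ hits. Therefore
$$\mathbb P\,[W\ge(1-4\delta)h]\ \ge\ \tfrac1n\,e^{-h(\Lambda+2\sqrt\Lambda)} .$$

Consider any stopped path, of length $\tau$. The RPS-EA chooses schedule (C) with parameters $h,\tau$ and follows this path with probability $1/(3k^2)$ times its $\mathbb P$-probability. These events are disjoint for distinct paths. The rest of the epoch is greedy, so
$$kH\ \ge\ \sum_{j<k}\Big(1+\ln\rho_j+\frac{m_j}k\Big)\ \ge\ k+\sum_{j<\tau}Y_j+\frac{k-\tau}k\,m_\tau\ \ge\ k+W .$$
Finally, $x\ge(1-x)S_h\ge(1-\delta)S_h$. Hence $W\ge(1-4\delta)h$ implies $H\ge1+(1-5\delta)S_h$. $\square$

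Note that Theorem 2 uses only Eq. (1). It therefore strengthens the ratios given in [2] for sparse regression, sparse support selection, Bayesian experimental design and dictionary selection, with the same values of $\gamma$ and $B$.

### 4.2 Limits of All Algorithms

**Theorem 3.** *For every $T\ge1$,*
$$E^*\le\ln\frac1{1-\alpha/k}+\varphi(\kappa)$$
*holds for each of the following choices, provided that $\kappa\le1/2$ and $\alpha<k$:*

*(i) $\kappa=q(e^\lambda-1)/\lambda$ and $\alpha=\dfrac{\ln(5T)}{\lambda(1-\kappa)}$, for any $\lambda>0$;*

*(ii) $\kappa=q$ and $\alpha=\sqrt{2k\ln(5T)}$.*

The proof hides an optimal set in a function that usually depends only on the size of its argument. This method is due to Nemhauser and Wolsey [5], and was developed further in [9]. We need an explicit function whose uninformative region has an adjustable intercept and slope.

Fix $0<\kappa\le1/2$, $0\le\alpha<k$ and a set $O$ of size $k$. Call $X$ *flat* if
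$$|X\cap O|\le(1-\kappa)\alpha+\kappa|X| .$$
Let $K=k-\alpha$ and define
$$R(s)=\begin{cases}1-s/k,&0\le s\le\alpha,\\[2pt] \dfrac Kk\Big(1-\dfrac{\kappa(s-\alpha)}K\Big)_+^{1/\kappa},&s\ge\alpha .\end{cases}$$
The function $R$ is continuously differentiable, convex and non-increasing. Also $R(k)=(1-\alpha/k)\,e^{-1-\varphi(\kappa)}$.

**Lemma 3.** *For every $\gamma\in(0,1]$, there is $f_O\in\mathcal F_\gamma$ with $\mathrm{OPT}=f_O(O)=1$ such that $f_O(X)=1-R(|X|)^\gamma$ for every flat $X$.*

*Proof.* Write $a=|X\cap O|$ and $b=|X\setminus O|$. The set $X$ is flat exactly when $a\le A(b):=\alpha+\kappa b/(1-\kappa)$. Let $t(b)=(k-A(b))/K$. On $[0,k]\times[0,\infty)$, define
$$r(a,b)=\begin{cases}R(a+b),&a\le A(b),\\[2pt] \dfrac{k-a}k\;t(b)^{1/\kappa-1},&a>A(b).\end{cases}$$
In the second region, $t(b)>0$. On the boundary $a=A(b)$, both expressions equal $\frac Kk\,t(b)^{1/\kappa}$, and both partial derivatives of both expressions equal $-\frac1k\,t(b)^{1/\kappa-1}$. Thus $r$ is continuously differentiable.

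In each region, both partial derivatives are non-positive and are non-decreasing in both variables. In the first region, this follows from the properties of $R$. In the second, it holds because $t$ is affine and decreasing and $1/\kappa-1\ge1$. An axis-parallel line crosses the boundary at most once, so these properties hold on the whole domain.

Writing $r(X)=r(a,b)$, we conclude that $1-r$ is monotone and submodular. Moreover, $r\ge0$, $r(\emptyset)=1$ and $r(O)=0$.

Set $f_O=1-r^\gamma$, and take disjoint sets $X,S$. If $r(X)=0$, the inequality in Definition 1 is trivial. Otherwise, let
$$d_v=1-\frac{r(X\cup\{v\})}{r(X)},\qquad d=1-\frac{r(X\cup S)}{r(X)} .$$
Submodularity gives $d\le\sum_{v\in S}d_v$. Since $\gamma y\le1-(1-y)^\gamma\le y$ for $y\in[0,1]$,
$$\sum_{v\in S}f_O(v\mid X)\ \ge\ \gamma\,r(X)^\gamma d\ \ge\ \gamma\,\big(f_O(X\cup S)-f_O(X)\big).\qquad\square$$

**Proof of Theorem 3.** Choose $O$ uniformly among the sets of size $k$. For a fixed $X$, the variable $|X\cap O|$ is hypergeometric. Hoeffding's bounds for sampling without replacement [15] give
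$$\mathbb E\,e^{\lambda|X\cap O|}\le e^{q(e^\lambda-1)|X|},\qquad \Pr\big[|X\cap O|>q|X|+t\big]\le e^{-2t^2/k}. \tag{5}$$
By the first bound in case (i), and the second in case (ii), $X$ fails to be flat with probability at most $1/(5T)$.

Fix the random bits of an algorithm and run it on the function $1-R(|X|)^\gamma$. Its queries and its output do not depend on $O$. With probability at least $1-(T+1)/(5T)\ge3/5$, they are all flat. In that event, the run on $f_O$ is identical, and a feasible output has value at most $1-R(k)^\gamma$. By averaging, some fixed $O$ has this outcome with probability at least $3/5$ over the random bits. The formula for $R(k)$ gives the theorem. $\square$

### 4.3 The Optimal Trade-off

**Proof of Theorem 1.** By Markov's inequality, the RPS-EA reaches a guarantee of Theorem 2 with probability at least $1/2$ within twice the stated time. Hence part (i) of that theorem always applies, and part (ii) applies whenever
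$$h(\Lambda+2\sqrt\Lambda)\le L-6\ln n. \tag{6}$$
For large $n$, we also have $\theta k\ge L/\ln(2+nL)\ge4$.

*Lower bounds on $E^*$.* For $k=1$, schedule (A) finds an optimum, so let $k\ge2$. Put $\bar\theta=\min\{1,\theta\}$ and $C=8e^{200}$.

If $\bar\theta\le Cq$, then $k^2\ge n/C$. So $k\ge20$ for large $n$, and Theorem 2(i) gives excess at least $q/2-5/n\ge q/4$.

If $\bar\theta>Cq$, take $h=\lceil\bar\theta k/8\rceil$. Then $h<k$, $h\le\theta k/4$ and $200\le\Lambda\le\ln(2+z)$. The left side of Eq. (6) is at most $2h\Lambda\le L/2$, so Eq. (6) holds. The excess is at least $S_h/2\ge\bar\theta/16$.

These two cases prove the general lower bound. Under (a), we have $k\to\infty$, so $5/n=o(q)$ and Theorem 2(i) gives $(1-o(1))\varphi(q)$.

Under (b), we have $\theta k\to\infty$. Fix $\zeta\in(0,1)$ and take $h=\lfloor(1-\zeta)\theta k\rfloor$. Then $\Lambda\to\infty$ and $\Lambda\le\ln(2+z)$. The left side of Eq. (6) is at most $(1-\zeta+o(1))L$, so Eq. (6) holds eventually. The excess is at least
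$$(1-o(1))\,S_h\ \ge\ (1-o(1))\ln\frac1{1-h/(k+1)} .$$
Letting $\zeta\to0$ gives the lower bound in (b).

*Upper bounds on $E^*$.* Fix a constant $z_0$ such that $z>z_0$ implies $\ln(\theta/q)\ge\max\{2,\frac12\ln(2+z)\}$. Note that $\ln(5T)\le2L$.

First let $z\le z_0$.

- If $q\le1/4$, apply Theorem 3(i) with $\lambda=\min\{1,\sqrt z\}$. Then $\kappa\le q(1+\lambda)\le1/2$ and $\alpha/k\le4qz/\lambda$.
- If $q>1/4$, apply Theorem 3(ii). Then $\alpha/k\le2\sqrt{qz}\le4q\sqrt z$.

In both cases, $\alpha/k\le4q(z+\sqrt z)$. This is at most $1/2$ when $\theta\le c_1$ and $c_1$ is small enough, because $qz=\theta\ln(2+z)$. Consequently,
$$E^*\le\varphi(q)+10\,q\,(z+\sqrt z).$$
This is $O(q)$, and it proves the upper bound in (a).

Now let $z>z_0$ and $\theta<1$. Apply Theorem 3(i) with $\lambda=\ln(\theta/q)$. Then $\kappa\le\theta/\lambda\le1/2$ and
$$\frac\alpha k=\theta\cdot\frac{\ln(5T)}L\cdot\frac{\ln(2+z)}\lambda\cdot\frac1{1-\kappa}.$$
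Each of the last three factors is at most $2$, so $E^*\le17\theta$ for $\theta\le1/16$. Under (b), the three factors tend to $1$ and $\varphi(\kappa)=o(\theta)$. This proves the upper bound in (b). $\square$

Small budgets gain from additional time, while large budgets gain from their density. The hardest budget lies in between.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for $C\sqrt{\ln n/n}\le\epsilon\le c$ and every $\gamma$, the number of evaluations needed to guarantee excess $\epsilon$ for all $k\le n/2$ is $\exp(\Theta(\epsilon^2n))$. The RPS-EA attains this bound.*

*Proof.* Let $s=\sqrt{L/n}$. Then
$$q+\theta=s\Big(\frac1{\sqrt z}+\frac{\sqrt z}{\ln(2+z)}\Big).$$
This is $\Omega(s)$ for every $k$, and it is $O(s)$ for $k=\lceil sn\rceil$. Apply Theorem 1, first raising $T$ to $n^{12}$ if necessary. $\square$

Thus the best ratio that polynomially many evaluations can guarantee for all budgets is $1-e^{-\gamma}+\Theta(\gamma\sqrt{\ln n/n})$. The next corollary follows by substitution in parts (a) and (b) of Theorem 1.

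**Corollary 2.** *Fix $\gamma\in(0,1]$.*

*(a) If $k/n\to c\in(0,1/2]$ and $n^{12}\le T\le e^{o(n)}$, the optimal ratio tends to $1-(1-c)^{\gamma/c}$.*

*(b) If $k\to\infty$, $k=o(n)$ and $T=(n/k)^{(a+o(1))k}$ with $a\in(0,1)$, the optimal ratio tends to $1-((1-a)/e)^\gamma$.*

For $\gamma=1$, part (a) shows that the algorithm in [7, 8] is optimal at every density $c\le1/2$, whether or not $1/c$ is an integer. Part (b) extends the limiting form of the Nemhauser–Wolsey bound to all sublinear budgets and all $\gamma$.

### 4.4 The GSEMO-C Is Not Optimal

**Theorem 4.** *Let $n$ be large, $8\sqrt{\ln n/n}\le\epsilon\le1/2$ and $k=\lfloor\epsilon n/2\rfloor$. There is a monotone submodular $f$ on which, with probability $1-o(1)$, the GSEMO-C does not reach the ratio $1-1/e+\epsilon$ within $n^{\epsilon^2n/100}$ iterations.*

The idea is that an arbitrarily small linear term freezes the population. After that, progress requires many simultaneous bit flips.

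**Proof of Theorem 4.** Apply Lemma 3 with $\gamma=1$, $\kappa=\epsilon$, $\alpha=\epsilon k$ and a uniformly random $O$. Then $\alpha\ge\max\{24\ln n,\ \epsilon^2n/3\}$. Write $V=\{v_1,\dots,v_n\}$ and let
$$f=f_O+g,\qquad g(X)=\frac\epsilon{4n^2}\sum_{v_i\in X}i .$$
We have $\mathrm{OPT}\ge1$. Every flat feasible set has value at most
$$1-\frac{1-2\epsilon}e+\frac\epsilon4\ <\ 1-\frac1e+\epsilon .$$
The run on $f$ agrees with the run on $f_0(X)=1-R(|X|)+g(X)$ until a non-flat set is evaluated. We analyze the latter run, which is independent of $O$.

Let $P_j$ consist of the $j$ elements with the largest indices. It is the unique best set of size $j$, and $f_0(P_j)$ is strictly increasing in $j$. So $P_j$ is never lost once found. The set $P_0=\emptyset$ is found in $O(n^2\log n)$ expected iterations [2, proof of Theorem 1]. Given $P_j$, the set $P_{j+1}$ is found in at most $en(n+1)$ expected iterations. Hence, with probability $1-O(1/n)$, the population is $\{P_0,\dots,P_n\}$ from iteration $n^4$ onwards.

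Call $X$ *safe* if $|X\cap O|\le\alpha/4+\kappa|X|$. Safe sets are flat. By Eq. (5) with $\lambda=1$, a fixed set is unsafe with probability at most $e^{-\alpha/4}\le n^{-6}$. Thus, with probability $1-o(1)$, all sets evaluated in the first $n^4$ iterations are safe, and so are all $P_j$ and their complements.

Every later offspring arises from a safe set by flipping a random set $D$ of bits. It is flat unless $|D\cap O|+\kappa|D|>\alpha/4$. This requires $|D\cap O|>\alpha/8$ or $|D|>k/8$. By the Chernoff bound, the probability of this is at most
$$\Big(\frac{8e}{\epsilon n}\Big)^{\alpha/8}+\Big(\frac{8e}k\Big)^{k/8}\le2n^{-\alpha/16}.$$
A union bound over $n^{\alpha/32}\ge n^{\epsilon^2n/100}$ iterations, followed by averaging over $O$, proves the theorem. $\square$

Note that for $\epsilon=C\sqrt{\ln n/n}$, the RPS-EA takes polynomial time and the GSEMO-C takes $n^{\Omega(\log n)}$. For constant $\epsilon$, the GSEMO-C is slower than exhaustive search.

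## 5 Analysis on Matroid-Constrained Maximization

We now maximize a monotone submodular function over the independent sets of a matroid, given by an independence oracle.

**Theorem 5.** *There is a constant $c>0$ such that, for $0<\epsilon\le c$, a randomized algorithm finds an independent set of value at least $(1-1/e+\epsilon)\mathrm{OPT}$ with probability at least $1/2$, in time $n^{O(1)}\exp(O(\epsilon^2n\ln(1/\epsilon)))$.*

Let $P$ be the matroid polytope. Let $F$ be the multilinear extension, so $F(x)$ is the expected value of a set containing each $v$ independently with probability $x_v$. We use two results of Calinescu, Chekuri, Pál and Vondrák [16]. First, the expected ratio $1-1/e$ is attainable in polynomial time. Second, any $x\in P$ can be rounded in polynomial time to an independent set of expected value at least $F(x)$.

We also use the standard facts that $\nabla F$ is non-negative and non-increasing, and that
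$$\sum_{v\in S}(1-x_v)\,\partial_vF(x)\ge f(S)-F(x)\qquad\text{for all }S\subseteq V. \tag{7}$$

The proof splits the matroid into two parts. One has small rank, and there we enumerate. In the other, continuous greedy can afford to put some mass on all nearly best elements. This turns the factor $1-x_v$ in Eq. (7) into a gain, as in [7].

**Proof of Theorem 5.** Delete loops, assume that $n$ is large, and normalize $\mathrm{OPT}=f(O)=1$ in the analysis. Put $\xi=10^4\epsilon\le1/2$. We may assume $\xi\ge n^{-1/2}$, since the claimed time is polynomial at that value.

By submodular minimization, compute a set $C$ maximizing $\xi|C|-\operatorname{rank}(C)$. Comparison with $\emptyset$ gives $\operatorname{rank}(C)\le\xi n$. Comparison with $C\cup S$ gives $\operatorname{rank}(S)\ge\xi|S|$ for every $S\subseteq V\setminus C$. Thus $\xi\mathbf 1_{V\setminus C}\in P$. The algorithm runs both of the following procedures and returns the best set found.

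*Enumeration.* For every independent $S$ with $|S|\le\lceil\xi^2n\rceil$, run the algorithm of [16] after contracting $S$. There are at most $(e/\xi^2)^{2\xi^2n}$ such sets.

Suppose that $f(O\cap C)\ge1/10$. By submodularity, some $S\subseteq O\cap C$ of size $\lceil\xi|O\cap C|\rceil\le\lceil\xi^2n\rceil$ has $f(S)\ge\xi/10$. Its completion has expected value at least $1-1/e+f(S)/e\ge1-1/e+2\epsilon$.

*Modified continuous greedy.* It remains to treat the case $f(O\setminus C)>9/10$. Put $\sigma=\xi/100$, $N=n^5$ and $\delta=1/N$. Starting from $x^0=0$, set $x^{i+1}=x^i+\delta d^i$ for $0\le i<N$. With $g=\nabla F(x^i)$, the direction $d=d^i$ maximizes over $P$ the concave piecewise linear function
$$\langle g,d\rangle+\sigma\,\Gamma(d),\qquad\text{where }\ \Gamma(d)=\sum_{v\notin C}g_v\min\{d_v,\sigma\}.$$
Polynomially many samples estimate all gradient coordinates within $\delta$ with high probability. Linear programming then gives a direction that is optimal within $4n\delta$.

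We have $\Gamma(d)\le\langle g,\xi\mathbf 1_{V\setminus C}\rangle/100$. Comparing $d$ with $\xi\mathbf 1_{V\setminus C}$ therefore gives
$$\Gamma(d)\le\big(\langle g,d\rangle+4n\delta\big)/99 .$$

Next compare $d$ with $d'=(1-\sigma)d+\sigma\mathbf 1_O$. Let $t_v=\min\{d_v/\sigma,1\}$. Since $d'_v\ge\sigma$ for $v\in O$,
$$\Gamma(d')\ge(1-\sigma)\Gamma(d)+\sigma\sum_{v\in O\setminus C}g_v(1-t_v).$$
Near-optimality of $d$, after division by $\sigma$, yields
$$\langle g,d\rangle+\sigma\Gamma(d)\ \ge\ \langle g,\mathbf 1_O\rangle+\sigma\sum_{v\in O\setminus C}g_v(1-t_v)-\frac{4n\delta}\sigma .$$

Write $F_i=F(x^i)$, and let
$$G_i=\sum_{v\in O\setminus C}g_v\big(x^i_v+\sigma(1-t^i_v)\big)\ge0 .$$
The last inequality, the bound on $\Gamma(d)$ and Eq. (7) give
$$(1+\sigma/99)\,\langle g,d\rangle\ge1-F_i+G_i-O(n^{-3}).$$
The second derivatives of $F$ have absolute value at most $1$, so $F_{i+1}-F_i\ge\delta\langle g,d\rangle-n^2\delta^2$. Hence
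$$1-F_{i+1}\le(1-\delta)(1-F_i)-\delta G_i+\frac\sigma{99}(F_{i+1}-F_i)+O(\delta n^{-3}).$$
We unroll this recurrence, using $(1-\delta)^N\le1/e\le(1-\delta)^{N-1}$ and $F_i\le F_{i+1}\le1$:
$$1-F_N\le\frac1e-\frac\delta e\sum_iG_i+\frac\sigma{99}+O(n^{-3}). \tag{8}$$

For each $v$, we have $x_v^i\ge\sigma\delta\sum_{j<i}t_v^j$. Therefore
$$\delta\sum_i\big(x^i_v+\sigma(1-t_v^i)\big)\ \ge\ \sigma\delta\sum_j\big((N-1-j)\,\delta\,t_v^j+1-t_v^j\big)\ \ge\ \frac{\sigma(1-\delta)}2 .$$
Every gradient along the path is at least $\nabla F(x^N)$. By Eq. (7) with $S=O\setminus C$,
$$\delta\sum_iG_i\ge\frac{\sigma(1-\delta)}2\,(0.9-F_N).$$
Either $F_N\ge0.7$, or Eq. (8) gives $F_N\ge1-1/e+\sigma/40-O(n^{-3})$. In both cases, $F_N\ge1-1/e+2\epsilon$. Since $x^N\in P$, rounding preserves this value in expectation.

Finally, repeat each completion and the rounding $n$ times. By Eq. (2), a trial of expected value at least $1-1/e+2\epsilon$ reaches $1-1/e+\epsilon$ with probability at least $\epsilon$. As $\epsilon n\to\infty$, some trial succeeds with probability $1-o(1)$. $\square$

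Note that Theorem 5 gives the ratio $1-1/e+\Omega(1/\sqrt n)$ in polynomial time for every matroid. A size constraint is a uniform matroid, so Corollary 1 shows that the exponent cannot be improved beyond $\epsilon^2n$.

## 6 Conclusion

For monotone approximately submodular maximization with a size constraint, we have determined how the best attainable ratio grows with the number of evaluations. A single EA follows this curve without being told the time limit or the submodularity ratio, while the GSEMO-C provably does not.

Two gaps remain. When $\ln T=\Theta(k^2/n)$, the excess is determined only up to a constant factor. For matroids, a factor $\ln(1/\epsilon)$ separates the two exponents, and the algorithm of Theorem 5 is not an EA.
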